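\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.3in]{geometry}
\usepackage[comma]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FDR}{\mathrm{FDR}_{\mathrm{rep}}}

\title[Filtering without a partition]{Filtering without a partition: exact false discovery rate bounds for replicability across multiple studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Filtering makes a replicability analysis more powerful by letting some studies decide which features the others must test. The ParFilter of Tran and Leung does this by partitioning the studies into groups and giving the groups error weights that sum to one. We ask whether the partition is needed: if studies screen one another in an arbitrary pattern, which error weights control the false discovery rate (FDR)?

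Call a sequence of studies a chain if each member is screened by all earlier ones. At nominal level $q$ and under independence, the worst-case FDR is exactly $q$ times the largest weight of a chain, capped at one. The same constant is sharp under arbitrary dependence within studies. For mutual screening, partitions account for all valid weights if and only if the screening graph is perfect. We then determine, for every Venn table of significant results, the least multiplicity that any monotone filter can attain under arbitrary dependence. This shows exactly when singleton groups are optimal, that every partition can be suboptimal by a factor of order $n/\log^2 n$ with $n$ studies, and what it costs to choose the design from the data.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A finding that recurs in independent studies deserves more trust than one seen only once, and high-throughput experiments invite a search for such findings among thousands of features. Suppose that $n\ge2$ studies examine $m$ features, and let $p_{ij}$ be the $p$-value for the null hypothesis $H_{ij}$ of feature $i$ in study $j$. Feature $i$ is \emph{replicated} if $H_{i1},\dots,H_{in}$ are all false. This is the partial conjunction (PC) problem of \citet{BH08} at the maximum level $u=n$; lower levels are treated in Section~\ref{sec:lower}. With $\cH$ denoting the set of features that are not replicated, the aim is a rejection set $\widehat\cR$ with
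\[
\FDR\equiv\E\left[\frac{|\widehat\cR\cap\cH|}{|\widehat\cR|\vee1}\right]\le q .
\]

Correcting the $p$-values $\max_jp_{ij}$ for all $m$ features gives little power. The ParFilter of \citet{TL25} partitions the studies into groups and corrects each group only for the features that look promising in all the other groups. Each group receives a share of $q$. The shares sum to one, so a union bound controls $\FDR$.

The partition does two jobs here: it says which studies screen which, and it says how $q$ is shared. We ask what the second job requires once the first is left free. If studies may screen one another in any pattern, which error weights are valid, and is a partition ever the best choice?

\begin{example}[Five studies on a ring]\label{ex:ring}
Five studies sit on a ring, and neighbours tend to miss the same features. There are 100 features significant in all five studies. For each pair of neighbours, another 100 are significant everywhere except in that pair. The rest are significant nowhere. Write the common critical value for $r$ rejections as $qr/M$. The default ParFilter has $M=500$, and the best partition has $M=300$.

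Now let each study select the features that are significant in both of its neighbours and in at least one of the two remaining studies, and test them at level $q/2$. Each study selects 100 features, so $M=200$. The five levels add up to $5q/2$, and the ring cannot be split into two groups that screen each other. We will see that $\FDR\le q$ nonetheless, and that under arbitrary dependence within studies no filter can improve on $M=200$.
\end{example}

Our contributions are the following.
\begin{enumerate}[(i)]
\item We find the exact worst-case $\FDR$ of every screening pattern (Theorems~\ref{thm:ind} and~\ref{thm:dep}). The weights need to sum to at most one only along \emph{chains}, in which every study is screened by all of its predecessors. The guarantee covers covariate weights, estimated null proportions and arbitrary dependence. Perfect graphs characterize when the union bound loses nothing (Corollary~\ref{cor:perfect}).
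\item We determine how much multiplicity filtering can remove when only the studies are independent. For every table of significant results, Theorem~\ref{thm:env} gives the optimum over all monotone filters. Theorem~\ref{thm:adapt} gives the exact cost of adapting to the table, and Theorem~\ref{thm:any} extends one case of the lower bound to procedures of arbitrary form.
\end{enumerate}

Besides \citet{TL25}, the closest work concerns two studies. In \citet{BH13} a primary study screens a follow-up, and in \citet{BH18} each study screens the other; see also the cross-screening of \citet{ZSR18}. In each of these designs the two studies form a chain, so the phenomenon in Example~\ref{ex:ring} cannot occur. Those papers prove sufficient conditions for error control. We know of no earlier characterization of the valid weights or of the least attainable multiplicity.

Other methods use a single filter or control region for all studies. They include AdaFilter \citep{W22}, its \v{S}id\'ak refinement \citep{T26}, the joint mirror procedure \citep{DHZ23}, and the e-Filter for dependent studies \citep{D25}. Their finite-sample guarantees rest on independence across features.

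Section~\ref{sec:setup} reviews filtered step-up testing. Section~\ref{sec:design} introduces screening designs and states their guarantees. Section~\ref{sec:opt} treats optimality, and Section~\ref{sec:disc} discusses limitations. Proofs are in the appendices.

\subsection{Additional notation}
We write $[n]\equiv\{1,\dots,n\}$, $x_+\equiv x\vee0$ and $h_s\equiv\sum_{r=1}^s1/r$. The matrix of $p$-values is $\bP$, and $\bP_{\cdot(-j)}$ is that matrix without study $j$. Any covariates are collected in $\bX$. Indicators are written $I\{\cdot\}$.

\section{Filtered step-up testing}\label{sec:setup}

All probabilities are conditional on $\bX$, and two assumptions hold throughout.

\begin{assumption}[Independent studies]
The $n$ columns of $\bP$ are independent.
\end{assumption}

\begin{assumption}[Valid $p$-values]
If $H_{ij}$ is true, then $\Pr(p_{ij}\le t)\le t$ for all $t\in[0,1]$.
\end{assumption}

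By \emph{arbitrary dependence} we mean that nothing more is assumed. By \emph{independence} we mean that all $mn$ $p$-values are independent.

Fix selection thresholds $\tau_1,\dots,\tau_n\in(0,1)$. Feature $i$ \emph{passes} study $j$ if $p_{ij}\le\tau_j$, and \emph{fails} it otherwise. Its failure set is $F_i\equiv\{j:p_{ij}>\tau_j\}$, and it is a \emph{candidate} if $F_i=\emptyset$.

\begin{definition}[Filtered step-up procedure]\label{def:stepup}
Take data-dependent numbers $a_{ij}\ge0$ for the candidates, and non-decreasing functions $\beta_j$ on $\{0,1,\dots\}$ with $\beta_j(0)=0$. Let
\[
\cR(r)\equiv\{i:F_i=\emptyset\text{ and }p_{ij}\le q\,a_{ij}\beta_j(r)\text{ for all }j\},\qquad
\hat r\equiv\max\{r:|\cR(r)|\ge r\}.
\]
The procedure rejects $\widehat\cR\equiv\cR(\hat r)$. Since the sets $\cR(r)$ are nested, $|\widehat\cR|=\hat r$.
\end{definition}

Under independence we use $\beta_j(r)=r$. Under arbitrary dependence we use a \emph{shape} in the sense of \citet{BR08}, that is,
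\[
\beta(r)=\sum_{k=1}^rk\gamma_k\quad\text{for a probability vector }(\gamma_k)_{k\ge1}.
\]
The \emph{Bonferroni shape} has $\gamma_1=1$. The \emph{harmonic shape of order $s$} is $\beta(r)=(r\wedge s)/h_s$ \citep{BY01}.

\subsection{Replicability levels $u<n$}\label{sec:lower}
For $u<n$, \citet{TL25} form one local PC $p$-value per feature in each of $K$ groups, at local levels that sum to $u$. A feature with fewer than $u$ signals then has a true local null in some group. The $m\times K$ matrix of local $p$-values satisfies our two assumptions. Hence every upper bound below holds for any $u$, with these groups in the role of studies. The lower bounds are stated for $u=n$.

\section{Screening designs}\label{sec:design}

\begin{definition}[Screening design]\label{def:design}
A screening design is a directed graph on $[n]$ without loops, together with error weights $w_1,\dots,w_n\ge0$. Both may depend on $\bX$ but not on $\bP$. We read the arc $\ell\to j$ as ``$\ell$ screens $j$''. The selected set of study $j$ is
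\[
\cS_j\equiv\{i:\ i\text{ passes every study that screens }j\}.
\]
In the \emph{pruned} form of the design, $\cS_j$ also omits each feature with $|F_i\setminus\{j\}|\ge2$.
\end{definition}

In either form, $\cS_j$ depends only on $\bP_{\cdot(-j)}$ and contains every candidate. The results of this section hold for both forms.

\begin{definition}[Chain weight]
A chain is a sequence $j_1,\dots,j_k$ of distinct studies with $j_s\to j_t$ whenever $s<t$. The chain weight of a design is
\[
W\equiv\max\{w_{j_1}+\dots+w_{j_k}:\ j_1,\dots,j_k\text{ is a chain}\}.
\]
\end{definition}

\subsection{Feature weights and thresholds}
Given feature weights $\nu_1,\dots,\nu_m>0$, we run Definition~\ref{def:stepup} with $a_{ij}=w_j\nu_i/m_j$ in one of three versions.
\begin{enumerate}[(A)]
\item \emph{Plain:} $m_j=\sum_{i\in\cS_j}\nu_i$ and $\beta_j(r)=r$.
\item \emph{Adaptive}, in the manner of \citet{STS04}: $\beta_j(r)=r$ and, for a fixed $\lambda\in(\max_j\tau_j,1)$,
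\[
m_j=\frac{\max_{i\in\cS_j}\nu_i+D_j}{1-\lambda},\qquad
D_j\equiv\sum_{i\in\cS_j}\nu_i\,I\{\max_\ell p_{i\ell}>\lambda\}.
\]
\item \emph{Reshaped:} $m_j=\sum_{i\in\cS_j}\nu_i$, and $\beta_j$ is any shape determined by $\bP_{\cdot(-j)}$ and $\bX$.
\end{enumerate}
In (A) and (B), the $\nu_i$ may be trained in any way on $\bX$ and on the labelled rows of $\bP$ with $|F_i|\ge2$. In (C), they depend on $\bX$ only.

\begin{example}[The ParFilter]
Given a partition, let $\ell\to j$ whenever $\ell$ and $j$ lie in different groups. Let $w_j$ be the error weight of the group containing $j$, and let $\tau_j=w_jq$. In (C), use the harmonic shape of order $|\cS_j|\vee1$. The unpruned versions (A), (B) and (C) are then the three versions of the ParFilter, with its suggested selection rule and with local PC weights proportional to $\nu_i$; see \citet[Theorems 3.5 and 3.6, Lemma B.3]{TL25}. A maximal chain takes one study from each group, so $W$ is the sum of the group weights.
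\end{example}

\subsection{Main theoretical results}
Below, $\sup\FDR$ is taken over all $m$ and all distributions in the stated dependence class.

\begin{theorem}[Exact worst case under independence]\label{thm:ind}
Under independence, versions (A) and (B) of every screening design satisfy $\FDR\le qW$. With $\nu_i\equiv1$, both satisfy
\[
\sup\FDR=qW\wedge1\qquad\text{for every }q\in(0,1).
\]
\end{theorem}

\begin{theorem}[Sharp bound under arbitrary dependence]\label{thm:dep}
Under arbitrary dependence, version (C) of every screening design satisfies $\FDR\le qW$. Suppose that $\nu_i\equiv1$, and that the $\beta_j$ are either Bonferroni shapes or harmonic shapes of order $|\cS_j|\vee1$. Then $q^{-1}\sup\FDR\to W$ as $q\downarrow0$.
\end{theorem}

Thus $W\le1$ is necessary and sufficient. The design in Example~\ref{ex:ring} is the pruned five-cycle with mutual screening. Its chains have at most two members, so $w_j=1/2$ is valid.

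The reason is that the studies cannot all spend their error weights at once. Study $j$ spends $w_j$ only if $\cS_j$ consists mostly of features that are null in study $j$. Those features also swell the selected set of every study that $j$ does not screen, and so lower its threshold. Only along a chain can each study escape the features of its predecessors.

To compare with the union bound, fix the arcs and let $G$ be the undirected graph obtained by forgetting their directions. A group must contain no arc, because its selected set may not use its own data. Let $\mathcal U$ be the convex hull of the weight vectors that come from partitions into such groups, with non-negative group weights summing to at most one. Let $\mathcal W\equiv\{w\ge0:W\le1\}$ be the set of valid weights. Recall that a graph is \emph{perfect} if, in every induced subgraph, the chromatic number $\chi$ equals the clique number $\omega$.

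\begin{corollary}[When partitions account for all valid weights]\label{cor:perfect}
Always $\mathcal U\subseteq\mathcal W$. Equality holds if and only if $G$ is perfect and every clique of $G$ can be ordered into a chain. In particular, if all screening is mutual, then $\mathcal U=\mathcal W$ if and only if $G$ is perfect.
\end{corollary}

The five-cycle is the smallest imperfect graph, so Example~\ref{ex:ring} is the smallest mutual design that escapes the union bound. The gap can be large. There are tournaments whose chains have at most $2\log_2n+1$ members \citep{EM64}. For them the common weight $1/(2\log_2n+1)$ is valid, whereas $\mathcal U$ allows only $1/n$.

\section{The least attainable multiplicity}\label{sec:opt}

We now ask whether some other way of filtering could beat all screening designs. This section concerns arbitrary dependence and uses no covariates.

\subsection{General filters}
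The \emph{table} of the data is $N=(N_F)_{F\subseteq[n]}$, where $N_F$ counts the features with failure set $F$. It is the Venn diagram of the $n$ lists of significant features. We only consider tables with $N_\emptyset\ge1$. Write $N'\preceq N$ if $N'$ can be obtained from $N$ by deleting features and enlarging failure sets.

\begin{definition}[Filter]
A filter is a family of functions $a_1(N),\dots,a_n(N)\in[0,\infty)$ such that $a_j(N')\ge a_j(N)$ whenever $N'\preceq N$. It is used in Definition~\ref{def:stepup} with $a_{ij}=a_j(N)$. Its \emph{multiplicity} is $M_a(N)\equiv1/\min_ja_j(N)$. It is \emph{scale-free} if $a_j(LN)=a_j(N)/L$ for all integers $L\ge1$.
\end{definition}

The only requirement is that weakening the competitors of a candidate never harms it. In particular, $a_j$ may use the results of study $j$ itself. The unfiltered choice $a_j=1/m$ has multiplicity $m$, and every screening design gives the scale-free filter $a_j=w_j/|\cS_j|$.

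For a vector $z$ of $n$ non-negative integers with $z_j\ge1$, let $N^{z,j}$ be the table whose only possibly non-zero cells are
\[
N_\emptyset=1,\qquad N_{\{j\}}=z_j-1,\qquad N_{\{j,\ell\}}=z_\ell\quad(\ell\ne j).
\]
Define
\begin{equation}\label{eq:kappa}
\kappa(a)\equiv\sup_z\sum_{j:z_j\ge1}z_j\,a_j(N^{z,j}).
\end{equation}

\begin{theorem}[Sharp bound for any filter]\label{thm:filter}
Consider a filter $a$ under arbitrary dependence.
\begin{enumerate}[(i)]
\item If each $\beta_j$ is a shape determined by $\bP_{\cdot(-j)}$, then $\FDR\le q\kappa(a)$.
\item With Bonferroni shapes, $q^{-1}\sup\FDR\to\kappa(a)$ as $q\downarrow0$. If $a$ is scale-free, the same holds with harmonic shapes of order $m$.
\end{enumerate}
\end{theorem}

A filter therefore controls $\FDR$ for all levels and shapes exactly when $\kappa(a)\le1$. We call such a filter \emph{valid}.

\subsection{The optimum at each table}
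For a table $N$, put
\[
s_j\equiv N_\emptyset+N_{\{j\}},\qquad d_{j\ell}\equiv N_{\{\ell\}}+N_{\{j,\ell\}}.
\]
Here $s_j$ is the size of the $j$th selected set of the \emph{singleton ParFilter}, which has one study per group.

\begin{theorem}[Least multiplicity]\label{thm:env}
For every table $N$, the minimum of $M_a(N)$ over valid filters equals
\begin{equation}\label{eq:env}
M^*(N)\equiv\max\Big\{\sum_jz_j:\ z_j+\sum_{\ell\ne j}(z_\ell-d_{j\ell})_+\le s_j\text{ whenever }z_j\ge1\Big\},
\end{equation}
where $z$ ranges over vectors of non-negative integers.
\end{theorem}

\begin{corollary}[Optimal designs]\label{cor:env}\leavevmode
\begin{enumerate}[(i)]
\item The singleton ParFilter attains $M^*(N)$ for some choice of weights if and only if $N_{\{j,\ell\}}\ge N_\emptyset$ for all $j\ne\ell$. In that case every valid filter has $a_j(N)=w_j/s_j$ for some weights with $\sum_jw_j\le1$.
\item Call $N$ \emph{homogeneous} if $N_F=c_{|F|}$ for all $|F|\le2$. For such a table,
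\[
M^*(N)=c_0+nc_1+(n-1)(c_0\wedge c_2).
\]
This is attained by the singleton ParFilter with equal weights if $c_2\ge c_0$, and otherwise by the pruned design with no arcs and $w_j\equiv1$.
\item Let $G$ be any graph on $[n]$. Suppose that $N_F=c\ge1$ when $F$ is empty or an edge of $G$, and that $N_F=0$ otherwise. Then $M^*(N)=c\,\omega(G)$, attained by the pruned design with mutual screening along $G$. Every valid partition design, pruned or not, has multiplicity at least $c\,\chi(G)$.
\end{enumerate}
\end{corollary}

Part (i) gives an optimality property for the grouping recommended by \citet{TL25}, and for \citet{BH18} when $n=2$. For instance, if all entries pass independently with a probability in $(0,1/2)$, its condition holds with probability tending to one as $m\to\infty$.

Part (iii) shows that designs other than partitions are needed. The five-cycle has $\omega=2$ and $\chi=3$, which gives the figures in Example~\ref{ex:ring}; features that fail everywhere affect neither \eqref{eq:env} nor the designs used there. For large $n$ there are graphs with no clique or independent set larger than $2\log_2n$ \citep{E47}. On their tables every partition loses a factor of at least $n/(2\log_2n)^2$. Part (iii) also shows that computing $M^*$ from $(s_j,d_{j\ell})$ is NP-hard.

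\subsection{Choosing the design from the data}
The best design depends on the table, but the design must be fixed before the $p$-values are seen. To measure the cost of this restriction, define the \emph{regret} of a filter over a class of tables as the supremum of $M_a(N)/M^*(N)$ over that class.

\begin{theorem}[Exact cost of adaptation]\label{thm:adapt}\leavevmode
\begin{enumerate}[(i)]
\item Over homogeneous tables, the least regret of a valid filter is $2-1/n$. It is attained by
\begin{equation}\label{eq:hybrid}
a_j(N)=\frac{n}{2n-1}\cdot\frac{1}{ns_j\wedge\big(s_j+\sum_{\ell\ne j}d_{j\ell}\big)}.
\end{equation}
\item Over all tables, the least regret is $n$. It is attained by the singleton ParFilter with equal weights. The lower bound persists if $M^*(N)$ is replaced by the multiplicity of the best two-group ParFilter for $N$.
\end{enumerate}
\end{theorem}

The filter \eqref{eq:hybrid} is valid whether or not the table is homogeneous. By comparison, the singleton ParFilter has regret $n$ even over homogeneous tables, as is seen when every feature is a candidate. Part (ii) says that in general no valid filter can learn the partition and its weights.

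\subsection{Procedures of arbitrary form}
Estimating null proportions, as in version (B), goes beyond our class of filters. The next result shows that, when candidates are rare, no such device can avoid the split under arbitrary dependence.

\begin{theorem}[A lower bound for all procedures]\label{thm:any}
Let $N_F\ge N_\emptyset\ge1$ for all $F$ of even size. Let $\bP$ have table $N$, with passing entries in study $j$ equal to $t_j\in(0,\tau_j]$ and all failing entries equal to one. Consider any procedure with $\FDR\le q<1/4$ under arbitrary dependence. If it returns exactly the candidates for every row permutation of $\bP$, then
\[
\sum_{j=1}^n\frac{s_jt_j}{N_\emptyset}\le\frac{1-\sqrt{1-4q}}{2}=q+O(q^2).
\]
\end{theorem}

The left side is the sum of the singleton ParFilter's estimated false discovery proportions. Whenever it is at most $q$, version (C) rejects the candidates, using $w_j\propto s_jt_j$ and the shape with $\gamma_{N_\emptyset}=1$. For $q=0.05$, the right side is below $0.053$.

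\section{Discussion}\label{sec:disc}

Error weights have to be shared along chains of screening, and nowhere else. A partition is one way of keeping chains short, and Corollary~\ref{cor:env} identifies tables on which it is optimal and tables on which it is far from optimal.

\subsection{Future directions}
At a general table, the filter attaining $M^*(N)$ in our proof is tailored to $N$. Screening designs attain the optimum in the three cases of Corollary~\ref{cor:env}. We do not know how close they come at every table.

\subsection{Current limitations}
The lower bounds of Section~\ref{sec:opt} use dependence within studies, so they do not constrain methods that assume independent features. Multiplicity compares critical values, and we have not compared power by simulation. Our feature weights are common to all studies, whereas the ParFilter allows different weights in each group. Finally, the reduction in Section~\ref{sec:lower} inherits the imbalance problem that \citet{TL25} describe for $u<n$.

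\appendix

\section{Technical lemmas}

For a screening design, let $U_j$ be the set of studies that do not screen $j$. It contains $j$ itself.

The first lemma is a weighted, directed form of the Caro--Wei inequality. For equal weights it is the maximum acyclic subgraph bound of \citet{A17}, and its proof is the usual random-order argument \citep{AS16}.

\begin{lemma}[Chain inequality]\label{lem:chain}
For every $z\in[0,\infty)^n$,
\[
\sum_{j:z_j>0}\frac{w_jz_j}{\sum_{\ell\in U_j}z_\ell}\le W,
\]
and the supremum of the left side over integer vectors equals $W$.
\end{lemma}

\begin{proof}
Give each $j$ with $z_j>0$ an independent exponential clock of rate $z_j$. Say that $j$ wins if its clock rings first among those in $U_j$. The left side is the expected total weight of the winners. If the clock of $\ell$ rings before that of a winner $j$, then $\ell\notin U_j$, that is, $\ell\to j$. The winners in order of ringing thus form a chain, and their weight is at most $W$.

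Conversely, take a chain $j_1,\dots,j_k$ of weight $W$. Put $z_{j_t}=L^{k-t}$, and put $z_j=0$ off the chain. No predecessor of $j_t$ lies in $U_{j_t}$, so the $t$th term tends to $w_{j_t}$ as $L\to\infty$.
\end{proof}

For each $i\in\cH$, fix a study $\sigma(i)$ such that $H_{i\sigma(i)}$ is true. The second lemma charges the false discovery $i$ to that study alone. Part (a) is the argument of \citet{BR08}, and part (b) is the standard leave-one-out argument.

\begin{lemma}[One study per false discovery]\label{lem:charge}
The procedure of Definition~\ref{def:stepup} satisfies $\FDR\le q\,\E\sum_{i\in\cH}b_i$ if either of the following holds for all $i\in\cH$, with $j=\sigma(i)$.
\begin{enumerate}[(a)]
\item The shape $\beta_j$ and the number $b_i\ge0$ are determined by $\bP_{\cdot(-j)}$, and $a_{ij}\le b_i$ whenever $i$ is a candidate.
\item Independence holds and $\beta_\ell(r)=r$ for all $\ell$. If $i$ is a candidate, replacing $p_{ij}$ by zero changes none of the numbers $a_{i'\ell}$. If $F_i\subseteq\{j\}$, then $b_i$ is the value of $a_{ij}$ after this replacement, and otherwise $b_i=0$.
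\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to show that $\E[I\{i\in\widehat\cR\}/(\hat r\vee1)]\le q\,\E b_i$.

(a) Condition on $\bP_{\cdot(-j)}$. For $p>0$, let $g(p)=1/r$ if $qb_i\beta_j(r-1)<p\le qb_i\beta_j(r)$, and let $g(p)=0$ if there is no such $r$. The function $g$ is non-increasing and has integral $qb_i\sum_r\gamma_r=qb_i$. Almost surely $p_{ij}>0$, and then $i\in\widehat\cR$ implies $g(p_{ij})\ge1/\hat r$. Since $p_{ij}$ is conditionally valid, the conditional mean of $g(p_{ij})$ is at most $qb_i$.

(b) Let $r^0$ be the number of rejections after $p_{ij}$ is replaced by zero. If $i\in\widehat\cR$, then $i\in\cR(r)$ for all $r\ge\hat r$. The replacement leaves these sets unchanged, so $r^0=\hat r$. Hence
\[
\frac{I\{i\in\widehat\cR\}}{\hat r\vee1}\le\frac{I\{p_{ij}\le qb_ir^0\}}{r^0\vee1}.
\]
The pair $(b_i,r^0)$ is independent of $p_{ij}$, so the right side has mean at most $q\,\E b_i$.
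\end{proof}

\section{Proofs for Section~\ref{sec:design}}

We repeatedly use the following fact, which holds for pruned and unpruned designs:
\begin{equation}\label{eq:incl}
F_i\subseteq\{\ell\}\text{ and }\ell\in U_j\quad\Longrightarrow\quad i\in\cS_j.
\end{equation}
Let $C_j\equiv\{i\in\cH:\sigma(i)=j,\ F_i\subseteq\{j\}\}$. These sets are disjoint, and $C_j$ is determined by $\bP_{\cdot(-j)}$. Terms with a zero numerator are read as zero.

\subsection{Proof of Theorem~\ref{thm:ind}}
\emph{Upper bound.} Lemma~\ref{lem:charge}(b) applies, because lowering a $p$-value of a candidate changes no failure set, no training row and no $D_\ell$. Moreover, if $i\in C_j$, then row $i$ is not a training row whatever the value of $p_{ij}$. So neither $\nu$ nor $\cS_j$ depends on that value.

In version (A), put $z_j=\sum_{i\in C_j}\nu_i$. By \eqref{eq:incl}, $m_j\ge\sum_{\ell\in U_j}z_\ell$. Lemma~\ref{lem:chain} then gives
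\begin{equation}\label{eq:sumb}
\sum_{i\in\cH}b_i=\sum_j\frac{w_jz_j}{m_j}\le W.
\end{equation}

In version (B), we use a standard device for Storey's estimator; see, for example, \citet{IH21}. Let $j=\sigma(i)$, and let $D_j^{-i}$ be $D_j$ without its $i$th term. Then $b_i=(1-\lambda)e_i$, where
\[
e_i=\frac{w_j\nu_i\,I\{i\in C_j\}}{\max_{i'\in\cS_j}\nu_{i'}+D_j^{-i}}
\]
is independent of $p_{ij}$. Since $\Pr(p_{ij}>\lambda)\ge1-\lambda$ and the denominator is at least $D_j$,
\[
\E b_i\le\E\big[e_iI\{p_{ij}>\lambda\}\big]\le\E\left[\frac{w_j\nu_i\,I\{i\in C_j,\ p_{ij}>\lambda\}}{D_j}\right].
\]
Now put $z_j=\sum_{i\in C_j}\nu_iI\{p_{ij}>\lambda\}$. By \eqref{eq:incl}, $D_j\ge\sum_{\ell\in U_j}z_\ell$. Summing over $i$ and applying Lemma~\ref{lem:chain} gives $\E\sum_{i\in\cH}b_i\le W$.

\emph{Lower bound.} Take a chain $j_1,\dots,j_k$ of weight $W$, and take $\theta\in(0,1)$ with $x\equiv\theta qW<1$. For version (A), choose any $\lambda\in(\max_j\tau_j,1)$. For a large integer $L$, create $\lceil(1-x)L\rceil$ replicated features. For each $t\in[k]$, add $z_t=L^{k-t+2}$ features of type $t$, null in study $j_t$ only. All non-null $p$-values are zero. Put $\pi_t=\theta qw_{j_t}L/z_t$, which is below $\tau_{j_t}$ for large $L$. The null $p$-values are independent, and those of type $t$ take the values $\pi_t,\lambda,1$ with probabilities $\pi_t,\lambda-\pi_t,1-\lambda$. They are valid.

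Let $L\to\infty$. By the law of large numbers there are $xL+o_p(L)$ null candidates, and $r=L+o_p(L)$ candidates in all. A feature of type $s<t$ lies in $\cS_{j_t}$ only if it is a candidate, since $j_s\to j_t$. The candidates and the types $s>t$ together number $o_p(z_t)$. Hence $m_{j_t}\le z_t(1+o_p(1))$ in both versions.

As $\theta<1$, with probability tending to one we have $\pi_t\le qw_{j_t}r/m_{j_t}$ for all $t$, so that every candidate is rejected. Thus $\FDR\to x$. Finally, $x$ can be taken arbitrarily close to $qW\wedge1$. \qed

\subsection{Proof of Theorem~\ref{thm:dep}}
Apply Lemma~\ref{lem:charge}(a) with $b_i=w_j\nu_iI\{i\in C_j\}/m_j$, where $j=\sigma(i)$. Inequality \eqref{eq:sumb} gives the upper bound.

For sharpness we use Theorem~\ref{thm:filter}, whose proof below does not rely on the present theorem. At the table $N^{z,j}$ we have $|\cS_j|=\sum_{\ell\in U_j}z_\ell$. So the scale-free filter $a_j=w_j/|\cS_j|$ has $\kappa(a)=W$ by Lemma~\ref{lem:chain}. Theorem~\ref{thm:filter}(ii) gives the limit for Bonferroni shapes and for harmonic shapes of order $m$. There are at most $|\cS_j|$ candidates, so lowering the order to $|\cS_j|\vee1$ can only add rejections. This cannot lower $\FDR$ in the construction used there, in which no feature is replicated. \qed

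\subsection{Proof of Corollary~\ref{cor:perfect}}
The set $\mathcal U$ is the convex hull of the indicator vectors of the independent sets of $G$, including the empty set. Let $\mathcal Q$ be the set of $w\ge0$ that give every clique weight at most one. An independent set meets a clique at most once, and every chain is a clique. Hence $\mathcal U\subseteq\mathcal Q\subseteq\mathcal W$. By the theorem of \citet{C75}, $\mathcal U=\mathcal Q$ if and only if $G$ is perfect.

If every clique can be ordered into a chain, then $\mathcal Q=\mathcal W$. Suppose that a clique $C$ cannot. Subsequences of chains are chains, so every chain omits a member of $C$. The vector equal to $1/(|C|-1)$ on $C$ and zero elsewhere then lies in $\mathcal W\setminus\mathcal Q$. \qed

\section{Proofs for Section~\ref{sec:opt}}

If independent events have probabilities $x_j$ with sum $x\le1$, then
\begin{equation}\label{eq:one}
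\Pr(\text{exactly one occurs})=\sum_jx_j\prod_{\ell\ne j}(1-x_\ell)\ge x(1-x).
\end{equation}
We write $|z|\equiv\sum_jz_j$.

\subsection{Proof of Theorem~\ref{thm:filter}}
(i) Keep the sets $C_j$ from the previous appendix, and put $z_j=|C_j|$. For $i\in C_j$, let $N^{(i)}$ be the table obtained by making $i$ pass study $j$ and every other feature fail it. Put $b_i=a_j(N^{(i)})$, and put $b_i=0$ if $i\notin C_{\sigma(i)}$. Then $b_i$ is determined by $\bP_{\cdot(-\sigma(i))}$. If $i$ is a candidate, then $N^{(i)}\preceq N$, so $b_i\ge a_j(N)$. Thus Lemma~\ref{lem:charge}(a) applies.

In $N^{(i)}$, the other $z_j-1$ members of $C_j$ have failure set $\{j\}$. For $\ell\ne j$, the $z_\ell$ members of $C_\ell$ have failure sets within $\{j,\ell\}$. Hence $N^{z,j}\preceq N^{(i)}$ and $b_i\le a_j(N^{z,j})$. Summing gives $\sum_{i\in\cH}b_i\le\kappa(a)$.

(ii) Within each study we adapt the random-subset construction of \citet{GR08}. Fix $z\ne0$, and write $\alpha_j=a_j(N^{z,j})$, with $\alpha_j=0$ if $z_j=0$. Take $L=1$ for the Bonferroni shape and $L$ large for the harmonic shape. Create $Lz_j$ features of type $j$, null in study $j$ only, so that $m=L|z|$. Let $q$ be so small that $q\alpha_j\le\tau_j$ for all $j$ and $q\sum_jz_j\alpha_j\le1$.

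The studies act independently. By default, a study reports one for its null features and zero for the others. For each $r\in[L]$, with probability $qz_j\alpha_j\gamma_r$, study $j$ deviates instead. It picks $r$ features of type $j$ uniformly at random, reports $q\alpha_j\beta(r)/L$ for them, and reports one for every other feature. A given feature of type $j$ is picked in a deviation of size $r$ with probability $q\alpha_jr\gamma_r/L$. Summing over sizes up to $r$ gives $q\alpha_j\beta(r)/L$, so its $p$-value is valid.

Suppose that only study $j$ deviates. The observed table $N$ then satisfies $N\preceq LN^{z,j}$, so $a_j(N)\ge\alpha_j/L$ and the $r$ candidates are rejected. No feature is replicated, so \eqref{eq:one} gives
\[
\FDR\ge x(1-x),\qquad x=q\sum_jz_j\alpha_j\sum_{r\le L}\gamma_r.
\]
The last sum is one for the Bonferroni shape. For the harmonic shape it is $h_L/h_{L|z|}$, which tends to one as $L\to\infty$. Let $q\downarrow0$ and then take the supremum over $z$. \qed

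\subsection{Proof of Theorem~\ref{thm:env}}
We first show that, for $z_j\ge1$,
\begin{equation}\label{eq:dom}
N^{z,j}\preceq N\iff z_j+\sum_{\ell\ne j}(z_\ell-d_{j\ell})_+\le s_j.
\end{equation}
To build $N^{z,j}$ from $N$, the $z_j$ features with failure set $\emptyset$ or $\{j\}$ must come from the $s_j$ such features of $N$. One of them can be a candidate because $N_\emptyset\ge1$. The $z_\ell$ features with failure set $\{j,\ell\}$ can come from the $d_{j\ell}$ features in cells $\{\ell\}$ and $\{j,\ell\}$, which can serve no other purpose. Any shortfall must come from the same $s_j$ features. This proves \eqref{eq:dom}.

Let $z$ attain \eqref{eq:env} and let $a$ be valid. By \eqref{eq:dom},
\begin{equation}\label{eq:lin}
1\ge\sum_{j:z_j\ge1}z_ja_j(N^{z,j})\ge\sum_jz_ja_j(N)\ge\frac{M^*(N)}{M_a(N)}.
\end{equation}
Conversely, define the filter $a_j(N')=I\{N'\preceq N\}/M^*(N)$. Given any $z$, set to zero each positive coordinate $j$ with $N^{z,j}\not\preceq N$. Lowering other coordinates preserves the inequality in \eqref{eq:dom}, so the resulting vector is feasible in \eqref{eq:env}. The sum in \eqref{eq:kappa} is therefore at most one. So this filter is valid, and its multiplicity at $N$ is $M^*(N)$. \qed

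\subsection{Proof of Corollary~\ref{cor:env}}
(i) The least multiplicity of a singleton ParFilter is $\sum_js_j$, attained at $w_j\propto s_j$. Every feasible $z$ has $z_j\le s_j$. So $M^*(N)=\sum_js_j$ exactly when $z=(s_1,\dots,s_n)$ is feasible. That means $s_\ell\le d_{j\ell}$ for all $j\ne\ell$, or equivalently $N_\emptyset\le N_{\{j,\ell\}}$. In this case \eqref{eq:lin} gives $\sum_js_ja_j(N)\le1$.

(ii) Write $s=c_0+c_1$ and $d=c_1+c_2$. The two stated designs have $W=1$, and their multiplicities are $ns$ and $s+(n-1)d$. The vector $z=(s,s\wedge d,\dots,s\wedge d)$ is feasible, and its sum is the smaller of these two numbers.

(iii) The vector equal to $c$ on a largest clique and zero elsewhere is feasible, so $M^*(N)\ge c\,\omega(G)$. The pruned design along $G$ with $w_j=1/\omega(G)$ has $W=1$ and $|\cS_j|=c$, so it attains this bound.

Now take a partition. Let $v_k$ be the largest weight in group $k$, so that validity requires $\sum_kv_k\le1$. Let $\Delta_k$ be the maximum degree of the subgraph of $G$ induced by that group. Some study $j$ in the group has $|\cS_j|\ge c(1+\Delta_k)$, so $M_a(N)v_k\ge c(1+\Delta_k)$. Greedy colouring uses at most $1+\Delta_k$ colours on group $k$. Summing over $k$ gives $M_a(N)\ge c\,\chi(G)$. \qed

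\subsection{Proof of Theorem~\ref{thm:adapt}}
(i) The quantities $s_j$ and $s_j+\sum_{\ell\ne j}d_{j\ell}$ count the features with no failure, and with at most one failure, outside study $j$. So \eqref{eq:hybrid} is a filter. At $N^{z,j}$ the two counts are $z_j$ and $|z|$. With $x_j=z_j/|z|$,
\[
\sum_{j:z_j\ge1}\frac{z_j}{nz_j\wedge|z|}\le\sum_j\Big(\frac1n\vee x_j\Big)\le\sum_j\Big(\frac{1-x_j}{n}+x_j\Big)=2-\frac1n.
\]
The filter is therefore valid, and its regret is $2-1/n$ by Corollary~\ref{cor:env}(ii).

Conversely, let a valid filter have regret $\rho$ over homogeneous tables. We have $N^{z,j}\preceq N$ for the homogeneous tables with $(c_0,c_1,c_2)=(|z|,0,0)$ and $(z_j,0,|z|)$. Their optimal multiplicities are $|z|$ and $nz_j$. Hence $a_j(N^{z,j})\ge1/\{\rho(nz_j\wedge|z|)\}$. If all $z_j\ge1$, then $\kappa(a)\le1$ gives $\rho\ge\sum_j(n^{-1}\vee x_j)$. Take $z=(L,1,\dots,1)$ and let $L\to\infty$.

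(ii) A vector whose only non-zero coordinate is $z_j=s_j$ is feasible in \eqref{eq:env}. So the equal-weight singleton ParFilter has multiplicity $n\max_js_j\le nM^*(N)$.

Conversely, take $z=(L,\dots,L)$. At $N^{z,j}$, the partition into $\{j\}$ and its complement has selected sets of sizes $L$ and $1$. With proportional weights its multiplicity is $L+1$. A filter with regret $\rho$ against either benchmark thus has $a_j(N^{z,j})\ge1/\{\rho(L+1)\}$ for all $j$. Validity gives $\rho\ge nL/(L+1)$, and we let $L\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}
Put $c=N_\emptyset$ and $N'_F=N_F-(-1)^{|F|}c$, which is non-negative by assumption. This is the familiar move that preserves all $(n-1)$-way margins of a $2^n$ table \citep{DS98}. Fix a default matrix with cell counts $N'$, whose entries in study $j$ are $t_j$ for a pass and one for a failure. It has no candidates, and it has $s_j$ features with failure set $\{j\}$. Declare those features null in study $j$, and declare all other base hypotheses false.

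Let $x=\sum_js_jt_j/c$, and choose $\theta\in(0,1]$ with $\theta x=x\wedge\frac12$. Independently of the others, study $j$ deviates with probability $\theta s_jt_j/c$. It then picks $c$ features uniformly at random from each default cell $F$ of odd size, and switches their $j$th entries between $t_j$ and one. Each null $p$-value equals $t_j$ with probability $\theta t_j$ and is otherwise one, so it is valid.

Toggling $j$ is a bijection from the odd sets to the even sets. So if only study $j$ deviates, the data form a row permutation of $\bP$. Its candidates all come from the default cell $\{j\}$, and hence every rejection is false. By \eqref{eq:one}, $\theta x(1-\theta x)\le q<1/4$. This forces $x<1/2$ and $x(1-x)\le q$, which is the stated bound. \qed

\end{document}
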